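\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\vct}[1]{\bm{#1}}
\newcommand{\cold}{\mathrm{cold}}
\newcommand{\warm}{\mathrm{warm}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\WP}{W_{\mathrm P}}
\newcommand{\WCR}{W_{\mathrm{CR}}}
\newcommand{\ac}{\alpha_{\mathrm c}}
\newcommand{\aw}{\alpha_{\mathrm w}}
\newcommand{\dig}{\mathsf{dig}}
\newcommand{\tp}{\mathsf{top}}

\title{Deciding Whether Corral Repair Saves Wolfe Steps\\
in Row-Polar LP-Newton Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

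\begin{abstract}
Row-polar LP-Newton (P-LPN) solves a linear program by projecting points of the
objective ray onto the hull of the origin and the constraint rows. Its
corral-repair variant (CR-P-LPN) starts Wolfe's algorithm from the previous
active set. Li, Matsuno, and Shi, who introduced both methods, asked how to
predict whether this reuse saves time. We give a worst-case answer. Arithmetic
is exact, Wolfe's algorithm uses its original insertion and cold-start rules
with no step cap, and work is counted in major steps.

Deciding whether CR-P-LPN does less work than P-LPN is PSPACE-complete. The
problem is hard even for LPs with \(n\) rows, \(n\) variables, and five outer
iterations on which one method wins by a factor of \(2^{n/11}\). If the better
method takes \(W\) steps, running both decides the problem in time \(W\) times
a polynomial. Under the strong exponential time hypothesis, \(W\) cannot be
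replaced by \(W^{1-\varepsilon}\).

Two further bounds are unconditional. With \(n\geq8\) variables and up to
\(m\geq2n\) rows, either method can need \((m/2n)^{n-7}\) steps while the other
needs at most 15. A strategy that sees the projection geometry and the history
of its Wolfe calls, but does not otherwise read the matrix, can lose an
exponential factor if it commits to one start per projection. Interleaving the
two starts loses at most a factor of two, which is optimal for such strategies,
even with randomization.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The method P-LPN of \citet{LiEtAl2026} reduces an inequality-form LP to a
sequence of projections onto one fixed polytope. Wolfe's algorithm computes
each projection and ends at a \emph{corral}, an affinely independent set of
generators whose affine minimizer has positive weights. P-LPN starts every call
cold, from one generator. CR-P-LPN repairs the preceding corral and starts from
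the result. The two methods visit the same targets, so they differ only in
their inner work.

The experiments of Li et al.\ show both gains and losses from repair. Their
paper suggests that reuse pays when scans are expensive and the old corral
stays informative, and it proposes learning a reuse rule from the repair
history. It closes by asking how the benefit can be predicted from the current
projection geometry. We determine how much a rule of this kind can guarantee.

The main tool is a family of LPs in which the geometry is as favorable to reuse
as possible. Repair never deletes a generator, and each new terminal corral
adds at most one. With this geometry held fixed, we make the cold call and the
warm call at each of \(K\) consecutive projections execute independently chosen
programs. A program can evaluate a quantified Boolean formula, and it leaves no
trace in the projection.

All results concern exact arithmetic, Wolfe's linear-optimization insertion
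rule, cold starts from the nearest generator or from a maximizer of the
objective, and calls without a step cap. Work is the number of major steps, and
CR-P-LPN may have any reuse limit that allows at least one warm call. Our
contributions are as follows.

\begin{enumerate}
\item \emph{Size of the gain or loss.} With \(n\geq8\) variables and at most
\(m\geq2n\) rows, either method can take \((m/2n)^{n-7}\) steps while the other
takes at most 15. The difference arises in one projection. For fixed \(n\), no
projection takes more than \(O(m^{n+1})\) steps.

\item \emph{Complexity of prediction.} Deciding whether repair saves work is
PSPACE-complete, even when the hull is a simplex and the two counts differ by a
factor of \(2^{n/11}\). Under the strong exponential time hypothesis (SETH), no
deterministic predictor improves the exponent obtained by simply running both
methods. Under the exponential time hypothesis (ETH), every deterministic
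polynomial-time selector chooses an exponential run over a polynomial one
infinitely often.

\item \emph{Optimal guarantees for adaptive reuse.} Consider strategies that
see the geometry and the history of their calls, including all scores, but do
not otherwise read the matrix. Committing to one start can lose an exponential
factor after any number of successful repairs. By interleaving, a strategy can
stay within a factor \(\ac\) of the cold call and \(\aw\) of the warm call if
and only if \(1/\ac+1/\aw\leq1\).
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setting}
fixes the model. Sections~\ref{sec:networks} and~\ref{sec:realization} build
the programs and the LPs that execute them. Section~\ref{sec:bounds} derives
the three results, and Sections~\ref{sec:discussion} and~\ref{sec:conclusion}
discuss their scope. Appendix~\ref{app:encoding} bounds the encoding length of
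the iterates.

\section{Related Work}\label{sec:related}

LP-Newton is due to \citet{FujishigeEtAl2009}, and its projection routine is
the algorithm of \citet{Wolfe1976}. \citet{LiEtAl2026} prove a polynomial
outer-iteration bound for rational row-polar data and show that corral repair
preserves it. Their Proposition~1 expresses the inner work through the numbers
of scans and affine solves. It does not bound these numbers or compare them
between the two methods.

\citet{DeLoeraEtAl2020} prove that Wolfe's algorithm is exponential under the
minimum-norm insertion rule. The work closest to ours is
\citet{DisserMosis2026}, who simulate the simplex method by Wolfe's algorithm
and obtain an exponential bound for the linear-optimization rule. Their
Corollary~4 states that it is PSPACE-hard to decide whether a given point is
ever inserted, and NP-hard to determine the number of insertions. These results
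transfer the simplex results of \citet{DisserSkutella2018} and
\citet{FearnleySavani2015}; see also \citet{AdlerEtAl2014}. They concern one
call. Our question compares two calls, and the warm corral and the new target
must both be produced by the outer iteration. We use a direct construction
whose step count is tight enough for the SETH bound. It also strengthens the
counting result to PSPACE-hardness of approximation within an exponential
factor (Corollary~\ref{cor:count}).

Several ingredients have precedents. Repeating a lower-level run after a
higher-level step goes back to \citet{KleeMinty1972} and underlies the deformed
products of \citet{AmentaZiegler1999}; De Loera et al.\ use it for corrals.
Fearnley and Savani drive a circuit by an exponential clock and schedule its
switches by scaling reduced costs. Disser and Mosis use coordinates of very
different scales to make projections imitate linear dynamics.

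For simplex warm starts, \citet{ParkerEtAl2026} give an LP on which two starts
with equal overlap and pivot count have different costs. Time-sharing between
algorithms is classical \citep{Levin1973,GomesSelman2001}, and guarantees of
the form \(1/\ac+1/\aw=1\) appear in \citet{MahdianEtAl2012}. Our contribution
on this point is the matching lower bound for cold and repaired Wolfe calls.

\section{Row-Polar Setting and Work Counts}\label{sec:setting}

\noindent\textbf{Outer iteration.}
An \emph{instance} is a rational triple \((A,\vct\gamma,t_0)\), of binary
length \(\mathcal L\), that describes the problem
\[
 \max\{\vct\gamma^T\vct x:A\vct x\leq\mathbf 1\},
 \qquad A\in\R^{m\times n},\quad \vct\gamma\neq\vct0 .
\]
Its \emph{generators} are the origin and the rows of \(A\), and \(\Q\) is their
convex hull. We require \(t_0>\vct\gamma^T\vct v/\norm{\vct\gamma}^2\) for every
generator \(\vct v\). Iteration \(k\geq0\) computes the projection \(\vct z_k\)
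of \(t_k\vct\gamma\) onto \(\Q\) and the residual
\(\vct d_k:=t_k\vct\gamma-\vct z_k\). It stops if \(\vct d_k=\vct0\) or
\(\vct d_k^T\vct z_k=0\), and otherwise sets
\begin{equation}\label{eq:newton}
 t_{k+1}:=\frac{\vct d_k^T\vct z_k}{\vct d_k^T\vct\gamma}
 =t_k-\frac{\norm{\vct d_k}^2}{\vct d_k^T\vct\gamma}.
\end{equation}
There are \(O(n^2\mathcal L)\) iterations. If the largest \(t\) with
\(t\vct\gamma\in\Q\) is positive, its reciprocal is the optimal value
\citep[Theorems~1 and~3]{LiEtAl2026}.

\smallskip
\noindent\textbf{Wolfe calls.}
For a target \(\vct y\) and a current point \(\vct z\), the \emph{score} of a
generator \(\vct v\) is \((\vct y-\vct z)^T(\vct v-\vct z)\). The \emph{affine
minimizer} of a set is the point of its affine hull nearest to \(\vct y\). At a
corral, the current point is the affine minimizer, and it is the projection if
no score is positive. Otherwise a \emph{major step} inserts a generator of
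largest score. The current point then moves toward the affine minimizer of the
active set as far as nonnegative weights allow, and generators of weight zero
are deleted. Such moves are repeated until a corral is reached.

We use the following facts from \citet{Wolfe1976}. The active set stays
affinely independent. The distance to the target never increases, and it
decreases strictly in the first move of each major step. Hence no corral
repeats within a call. Moreover, the entering generator has positive weight
after every move of its major step, because no point in the affine hull of the
old corral is closer than the old point.

\smallskip
\noindent\textbf{Work counts.}
A \emph{cold call} starts from the generator nearest to the target, as in
Wolfe's paper. All proofs also apply if it starts from a generator maximizing
\(\vct\gamma^T\vct v\). A \emph{warm call} first repairs the preceding terminal
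corral, by making the moves above for the new target, and continues from the
resulting corral. Arithmetic is exact, ties are broken by least index, and
calls have no step cap.

Let \(\cold_k\) and \(\warm_k\) be the numbers of major steps of the two calls
at iteration \(k\). P-LPN uses only cold calls. CR-P-LPN with reuse limit \(B\)
uses warm calls for \(1\leq k<B\) and cold calls otherwise. We fix any
\(B\geq2\) and write \(\WP\) and \(\WCR\) for the total numbers of major steps.
A major step needs one scan and between one and \(n+1\) affine solves. By
Appendix~\ref{app:encoding}, it takes \(\poly(\mathcal L)\) bit operations.

\section{Bidding Networks: Definition and Programs}\label{sec:networks}

We first describe a discrete process that involves no geometry.
Section~\ref{sec:realization} shows that Wolfe's algorithm can follow it step
for step.

A \emph{network} has ordered nodes \(1,\ldots,N\) and finitely many
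\emph{rows}. Row \(\sigma\) belongs to a node \(\nu(\sigma)\) and has a priority
\(\omega_\sigma>0\) and an \emph{input}
\[
 \pi_\sigma(X):=b_\sigma+\sum_{l}w_{\sigma l}X_l,
 \qquad w_{\sigma l}=0\ \text{ for } l\geq\nu(\sigma).
\]
A \emph{selection} \(S\) is a set of rows with at most one row per node. It
determines node values \(X^S\) recursively: \(X^S_l:=\pi_\sigma(X^S)\) if
\(\sigma\in S\) belongs to \(l\), and \(X^S_l:=0\) if there is no such row. A
\emph{state} is a selection whose rows all have positive input. At \(S\), the
\emph{gain} of a row is \(\pi_\sigma(X^S)-X^S_{\nu(\sigma)}\), and its
\emph{bid} is \(\omega_\sigma\) times its gain.

Let \(S\) be a state, \(\rho\) a row of node \(j\), and \(S'\) a selection with
\(\rho\in S'\subseteq S\cup\{\rho\}\). The step \(S\to S'\), with entering row
\(\rho\), is \emph{valid} if the following conditions hold.
\begin{enumerate}
\item[(V1)] The bid of \(\rho\) at \(S\) is positive and exceeds every other bid.
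\item[(V2)] \(S'\) keeps all rows of \(S\) at nodes before \(j\).
\item[(V3)] Every \(\sigma\in S'\) at a node after \(j\) is \emph{protected}:
\(b_\sigma+\sum_{l<j}w_{\sigma l}X^S_l>0\), and \(w_{\sigma l}\geq0\) for all
\(l\geq j\).
\item[(V4)] Every \(\sigma\in S\setminus S'\) at a node after \(j\) has
\(\pi_\sigma(X^{S'})<0\).
\end{enumerate}
Conditions (V1)--(V3) make \(S'\) a state. Thus a later row of \(S\) is kept
exactly when its new input is positive, and \(S'\) is determined by \(S\).

A \emph{program} \(\Pi\) is a network with integer data in which valid steps,
each with entering bid at least 2, lead from the empty state to a state where
all bids are at most 1. The number of these steps is its \emph{length}
\(\ell(\Pi)\). The empty network is a program of length zero.

\subsection{Evaluating Quantified Formulas}

A \emph{formula} is \(\Phi=\mathsf Q_r\zeta_r\cdots\mathsf Q_1\zeta_1\,\varphi\),
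where \(\mathsf Q_i\in\{\exists,\forall\}\) and \(\varphi\) is a conjunction of
\(p\geq0\) clauses. A \emph{chain} is a list
\((\Phi_1,\epsilon_1,\Phi_2,\ldots,\epsilon_{J-1},\Phi_J)\) of formulas and
\emph{links} \(\epsilon_j\in\{\mathrm{true},\mathrm{false}\}\). The first
formula is \emph{reached}, and \(\Phi_{j+1}\) is reached if \(\Phi_j\) is
reached and has truth value \(\epsilon_j\).

\begin{lemma}[Formula programs]\label{lem:formula}
From a chain one can construct in polynomial time a program with one row per
node. A formula with \(r\) variables and \(p\) clauses contributes \(5r+p+2\)
nodes. The program processes exactly the reached formulas, in order. The number
of steps spent on a reached formula depends only on that formula and lies
between \(2^r\) and \((p+5)2^r-4\).
\end{lemma}

\begin{proof}
We use one symbol for a node, its row, and its value. The formulas are placed
in the order of the chain, and each has the nodes
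\[
 U_r,V_r,\ldots,U_1,V_1,\quad F_1,\ldots,F_p,\ Y_0,Z_0,\quad
 L_1,Y_1,Z_1,\ \ldots,\ L_r,Y_r,Z_r
\]
in this order. The nodes \(Y_i,Z_i\) are the \emph{outputs} of level \(i\). If
\(i=0\) or \(\mathsf Q_i=\forall\), then \(Y_i\) means true and \(Z_i\) means
false. If \(\mathsf Q_i=\exists\), the meanings are reversed. Let \(O_i\) be the
output of level \(i-1\) that means true if \(\mathsf Q_i=\exists\), and the one
that means false if \(\mathsf Q_i=\forall\). The \emph{latch} \(L_i\) will
remember whether \(O_i\) has occurred.

For the first formula put \(E_r:=1\). For a later formula, let \(E_r\) be the
top-level output of its predecessor that is named by the link. Define the forms
\(E_{i-1}:=E_i-U_i+V_i\). Represent the literals \(\zeta_i\) and \(\neg\zeta_i\)
by \(V_i\) and \(1-V_i\), and let \(\Sigma_c\) be the sum of the literals of
clause \(c\). The inputs are
\begin{align*}
 U_i,V_i&:\ 2E_i-1, & F_c&:\ 2E_0-1-2\Sigma_c,
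 & Y_0&:\ 2E_0-1-2\textstyle\sum_cF_c,\\
 L_i&:\ 2E_i-1+HO_i, & Y_i&:\ 2E_i-1-2L_i\ \ (i\geq1),
 & Z_i&:\ 2E_i-1-2Y_i,
\end{align*}
where \(H:=4r+p+3\). Latches have priority 1. The other rows have priorities
\(H,H-1,\ldots,2\) in the order
\[
 F_1,\ldots,F_p,Y_0,Z_0,\quad U_1,V_1,Y_1,Z_1,\quad\ldots,\quad U_r,V_r,Y_r,Z_r.
\]
Put \(\mathcal B_0:=\{F_1,\ldots,F_p,Y_0,Z_0\}\) and
\(\mathcal B_i:=\mathcal B_{i-1}\cup\{U_i,V_i,L_i,Y_i,Z_i\}\). Each
\(\mathcal B_i\) is an interval of nodes.

\smallskip
\noindent\emph{Claim.}
Suppose that \(E_r=1\), all rows of earlier formulas bid at most 1, and
\(U_j=V_j\in\{0,1\}\) for \(j>i\). Suppose also that nothing in \(\mathcal B_i\)
is selected and that the only selected nodes after \(\mathcal B_i\) are latches
of this formula. Then valid steps with entering bids at least 2, which change
the selection only inside \(\mathcal B_i\), lead to a state where all rows of
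\(\mathcal B_i\) bid at most 1. Only the last step selects an output of level
\(i\). That output has value 1 and gives the truth value of
\(\mathsf Q_i\zeta_i\cdots\mathsf Q_1\zeta_1\varphi\) at \(\zeta_j=V_j\),
\(j>i\).

\smallskip
First consider rows outside \(\mathcal B_i\), before an output of level \(i\) is
selected. We have \(E_j=1\) for \(j\geq i\). Rows of later formulas have
negative input, and the higher latches bid at most 1. The other higher rows
have gain at most 1 and lower priority than every nonlatch row of
\(\mathcal B_i\). So none of these rows can compete with a nonlatch row of
\(\mathcal B_i\) that has gain 1. A selected higher latch \(L_j\) is protected
in every step inside \(\mathcal B_i\): the term \(2E_j-1=1\) involves only nodes
before \(\mathcal B_i\), and its remaining weight \(H\) is positive. It
therefore suffices to check (V1)--(V4) inside \(\mathcal B_i\). We use induction
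on \(i\).

For \(i=0\), the nodes of falsified clauses have input 1 and the other clause
nodes have negative input. The former enter in order. If there are none,
\(Y_0\) enters and \(Z_0\) gets input \(-1\). Otherwise \(Y_0\) has negative
input and \(Z_0\) enters. No row is removed.

For \(i\geq1\), the steps are as follows.
\begin{enumerate}
\item The claim for \(i-1\) applies with \(U_i=V_i=0\). If it ends with
\(O_i=1\), then \(L_i\) bids \(H+1\) and enters. Otherwise \(L_i\) bids only 1.
\item Now \(U_i\) has the largest bid. It enters, and all rows of
\(\mathcal B_{i-1}\) are removed. In the new state \(E_j=0\) for \(j<i\), so all
these rows have input at most \(-1\), which gives (V4). If \(L_i\) is selected,
it is protected.
\item Next \(V_i\) enters, and a selected \(L_i\) is again protected.
\item The claim for \(i-1\) applies with \(U_i=V_i=1\). If it ends with
\(O_i=1\) and \(L_i\) is not yet selected, then \(L_i\) enters.
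\item At this point \(L_i\geq1\) if one of the two runs ended with \(O_i=1\),
and \(L_i=0\) otherwise. In the first case \(Y_i\) has negative input and
\(Z_i\) enters. In the second case \(Y_i\) enters and \(Z_i\) gets input \(-1\).
\end{enumerate}
The selected output is correct for either quantifier, and all rows of
\(\mathcal B_i\) now bid at most 1. This proves the claim.

Level 0 takes between 1 and \(p+1\) steps. Level \(i\) takes two runs of level
\(i-1\) and three or four further steps. This gives the stated bounds. Finally,
apply the claim with \(i=r\) to the reached formulas in turn. An unreached
formula keeps \(E_r=0\), so its inputs stay negative.
\end{proof}

\subsection{Counting with Many Rows}

The next program is needed only for the many-row bound in
Theorem~\ref{thm:separation}.

\begin{lemma}[Counter programs]\label{lem:counter}
For integers \(N,M\geq1\), there is a program with \(N\) nodes, at most \(2MN\)
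rows, and length \((M+1)^N-1\).
\end{lemma}

\begin{proof}
Node \(i\) has rows \(\dig(i,c)\) with constant input \(c\), for \(1\leq c<M\).
Node 1 has one top row, with constant input \(M\). Each node \(i\geq2\) has top
rows with inputs
\[
 \tp(i,c):\ M+(M+1)(c-X_{i-1})\quad(0\leq c<M),\qquad
 \tp(i,M):\ M+(M+1)(X_{i-1}-M).
\]
Let \(\mathcal G_i\) be the list
\[
 \tp(i+1,0),\ \dig(i,1),\ \tp(i+1,1),\ \ldots,\
 \dig(i,M-1),\ \tp(i+1,M-1),\ \tp(i+1,M),
\]
with the top rows omitted for \(i=N\). Order all rows as
\(\mathcal G_N,\ldots,\mathcal G_1\), followed by the top row of node 1. The
last row has priority 2, and every other row has \((M+1)^2\) times the priority
of its successor. For \(X\in\{0,\ldots,M\}^N\), all gains are integers below
\((M+1)^2\). Hence the first row with positive gain satisfies (V1) and bids at
least 2.

Represent such an \(X\) by the state that selects at node \(i\) no row if
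\(X_i=0\), the row \(\dig(i,X_i)\) if \(0<X_i<M\), and \(\tp(i,X_{i-1})\) if
\(X_i=M\). For \(i=1\), the last expression means the single top row. Let \(i\)
be the last index with \(X_i<M\). No row of \(\mathcal G_l\), \(l>i\), has
positive gain. If \(X_i<M-1\), the first positive gain in \(\mathcal G_i\)
belongs to \(\dig(i,X_i+1)\). If \(X_i=M-1\), then \(\mathcal G_i\) has no
positive gain, and the first one belongs to \(\tp(i,X_{i-1})\).

Let this row enter and remove all rows at later nodes. Then \(X_i\) increases
by one. The removed row of node \(i+1\) gets input \(-1\), and the later removed
rows get input \(-M^2\), so the step is valid. The states therefore run through
\(\{0,\ldots,M\}^N\) in lexicographic order. At \((M,\ldots,M)\), no gain is
positive.
\end{proof}

\section{Row-Polar Realization: Construction and Analysis}\label{sec:realization}

This section proves that the cold and warm work can be prescribed independently
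of each other and of the projection geometry.

\begin{theorem}[Programmable inner work]\label{thm:realization}
Let \(K\geq1\), and let \(\Pi^{\rm c}_k,\Pi^{\rm w}_k\), \(1\leq k\leq K\), be
programs with \(N'\) nodes and \(m'\) rows in total. In polynomial time one can
construct an instance with \(n=N'+3K+4\) and \(m=m'+3K+4\) that has the
following properties in the model of Section~\ref{sec:setting}.
\begin{enumerate}
\item The optimal value is 1, and the iterations are \(k=0,\ldots,K+3\). Apart
from trailing zero coordinates, the objective, the targets, and the projection
of every point of the objective ray depend only on \(K\).
\item Both calls end at the same corral \(C_k\), and repair never deletes a
generator. For \(1\leq k\leq K+2\), the corral \(C_k\) consists of \(C_{k-1}\)
and one new generator, and \(C_{K+3}=C_{K+2}\).
\item For \(1\leq k\leq K\),
\[
 \cold_k=k+2+\ell(\Pi_k^{\rm c}),\qquad \warm_k=2+\ell(\Pi_k^{\rm w}).
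\]
Also \(\cold_0=1\). The last three iterations have cold counts \(K+2,K+3,K+3\)
and warm counts \(1,1,0\).
\item If every node has exactly one row, then \(A\) is square and nonsingular,
so \(\Q\) is a simplex.
\end{enumerate}
\end{theorem}

The terminal corrals will consist of an apex and some \emph{control}
generators. Warm calls acquire the controls in increasing order, while cold
calls insert all but the last in decreasing order. At each of the iterations
\(1,\ldots,K\), each call therefore meets a situation that no other call meets.
We attach a program that runs only in that situation and is erased by the next
control.

\subsection{The Host Network}

Put \(\theta_i:=(4K+12)^{-i}\) and \(\tau_0:=1/2\), and define
\begin{equation}\label{eq:tau}
 \tau_{k+1}:=\frac{\sum_{i=k+1}^{K+2}\theta_i(\tau_k-\theta_i)}
 {\tau_k+\sum_{i=k+1}^{K+2}(\tau_k-\theta_i)}\qquad(0\leq k\leq K+2).
\end{equation}
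The outer iteration will have \(t_k=1+\tau_k\). We claim that
\begin{equation}\label{eq:interlace}
 2\theta_{k+1}\leq\tau_k\leq\theta_k/2\quad(0\leq k\leq K+2),
 \qquad \tau_{K+3}=0.
\end{equation}
The bounds hold for \(k=0\); assume them for some \(k\leq K+1\). The numerator
in \eqref{eq:tau} is at least \(\theta_{k+1}\tau_k/2\), and the denominator is
at most \((K+3)\tau_k\). This gives \(\tau_{k+1}\geq2\theta_{k+2}\). Moreover,
\(\tau_{k+1}\) is a weighted mean of \(0\), \(\theta_{k+1}\), and numbers below
\(\theta_{k+1}/2\), in which \(0\) has more weight than \(\theta_{k+1}\). Hence
\(\tau_{k+1}\leq\theta_{k+1}/2\). For \(k=K+2\), the numerator is an empty sum.

\smallskip
\noindent\textbf{Controls and itineraries.}
In the host network, the constant terms \(b_\sigma=b_\sigma(\tau)\) depend on a
parameter \(\tau\geq0\). Its first nodes are the controls
\(s_0,\ldots,s_{K+2}\). Control \(s_i\) has one row, with input
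\(\theta_i-\tau\). Its priority is \(4^{i+1}/\theta_i\) for \(i\leq K+1\) and
\(1/\theta_{K+2}\) for \(i=K+2\). Put \(S(\tau):=\{s_i:\theta_i>\tau\}\).

At \(\tau=\tau_k\), the input of \(s_i\) is negative for \(i>k\) and lies in
\([\theta_i/2,\theta_i]\) for \(i\leq k\). The controls with positive input, in
strictly decreasing order of their bids when unselected, are therefore
\[
 s_{\min\{k,K+1\}},\ \ldots,\ s_1,\ s_0,\quad
 \text{followed by } s_{K+2}\text{ if }k\geq K+2.
\]
The initial segments of this list, from \(\emptyset\) to \(S(\tau_k)\), form the
\emph{cold itinerary} of iteration \(k\). For \(k\geq1\), the \emph{warm
itinerary} consists of \(S(\tau_{k-1})\) and \(S(\tau_k)\); these coincide for
\(k=K+3\). A \emph{position} is a pair \((\tau_k,S)\) with \(S\) on an itinerary
of iteration \(k\). For \(1\leq k\leq K\), the \emph{cold site} is
\((\tau_k,\{s_k\})\) and the \emph{warm site} is \((\tau_k,S(\tau_{k-1}))\).
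With \(\xi_i:=1-X_{s_i}/\theta_i\), associate to these sites the forms
\[
 \phi_k^{\rm c}:=4\xi_{k-1}-4\xi_k+8\xi_{k+1}-9\xi_{K+2}-\tau,
 \qquad
 \phi_k^{\rm w}:=\xi_k-\xi_{k-1}-\tau/\theta_k.
\]

\begin{lemma}[Recognition of sites]\label{lem:sites}
Each form is positive at its own site. At every other position, and at
\((\tau,S(\tau))\) for every \(\tau\geq0\), it is nonpositive, and it is
negative there if \(\tau>0\).
\end{lemma}

\begin{proof}
We have \(\xi_i=\tau/\theta_i\) if \(s_i\) is selected and \(\xi_i=1\)
otherwise. At \((\tau,S(\tau))\), the values \(\xi_i=\min\{1,\tau/\theta_i\}\)
are nondecreasing in \(i\). Thus \(\phi_k^{\rm c}\leq-\tau\) and
\(\phi_k^{\rm w}\leq-\xi_{k-1}\). This case covers all positions that contain
\(s_{K+2}\). At the other positions, \(\xi_{K+2}=1\), the selected indices form
an interval, and selected controls have \(\xi_i\leq1/2\).

Consider \(\phi_k^{\rm c}\). If \(s_{k+1}\) is selected, the form is at most
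\(4+4-9\). If \(s_k\) is unselected, or \(s_{k-1}\) and \(s_k\) are both
selected, then \(\xi_{k-1}\leq\xi_k\) and the form is at most \(8-9\). The
remaining case is \(S=\{s_k\}\), which occurs only at the cold site. There the
form is at least \(4-2+8-9-\tfrac12>0\).

Consider \(\phi_k^{\rm w}\). It equals \(-\xi_{k-1}\) if \(s_k\) is selected,
and \(-\tau/\theta_k\) if neither \(s_{k-1}\) nor \(s_k\) is. Otherwise the
largest selected index is \(k-1\). Such a position either belongs to iteration
\(k-1\) or is the warm site. In the first case \(\tau\geq2\theta_k\), and the
form is negative. In the second case it equals
\(1-\tau_k/\theta_{k-1}-\tau_k/\theta_k>0\).
\end{proof}

\noindent\textbf{Attaching the programs.}
Take the \(2K\) sites in any order. For a site of iteration \(k\), let \(\phi\)
be its form, \(\phi^*>0\) the value of that form at the site, and \(\kappa>0\)
the largest control bid there. Append a \emph{trigger} node \(g\) with one row,
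of input \(\phi/\phi^*\) and priority \(2\kappa\). Then append the site's
program, \(\Pi_k^{\rm c}\) or \(\Pi_k^{\rm w}\). Multiply its priorities by
\(2\kappa/3\), and replace each of its constant terms \(b\) by
\begin{equation}\label{eq:gate}
 (b+1)X_g-\tau/\tau_k.
\end{equation}
This completes the host network, which has \(N=N'+3K+3\) nodes.

\begin{lemma}[Runs of the host]\label{lem:host}
At \(\tau=\tau_k\), valid steps lead from \(\emptyset\) to \(S(\tau_k)\) and,
if \(k\geq1\), from \(S(\tau_{k-1})\) to \(S(\tau_k)\). They never remove a
control, and their numbers are the cold and warm counts in
Theorem~\ref{thm:realization}(3). For every \(\tau\geq0\), no bid at \(S(\tau)\)
is positive. If \(\tau=\tau_k>0\), all unselected rows have negative bids there.
\end{lemma}

\begin{proof}
When only controls are selected, every program row has input
\(-\tau/\tau_{k'}\) for some \(k'\leq K\). Together with Lemma~\ref{lem:sites},
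this proves the last two statements. It also shows that, at a position other
than a site, adding the next control of the itinerary is a valid step. The
selected controls are protected because their inputs are positive constants.

At a site, the trigger bids \(2\kappa\) and enters with value 1. Expression
\eqref{eq:gate} then equals \(b\), so the attached program has its original
inputs. Its entering bids are at least \(4\kappa/3\), while every row outside it
keeps a bid of at most \(\kappa\). Its steps are thus valid in the host. After
the last of them its bids are at most \(2\kappa/3\), so the next control has
the largest bid.

Let that control enter, and remove the trigger and all program rows. The result
is the next position of the itinerary, where all removed rows have negative
input. This step is valid. Hence each site adds \(1+\ell(\Pi)\) steps to its own
itinerary. No site lies on another itinerary, and the counts follow.
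\end{proof}

\subsection{The Linear Program}

Let \(\vct e_0,\ldots,\vct e_N\) be the standard basis of \(\R^{N+1}\). Define
\[
 \vct\gamma:=\vct e_0-\sum_{i=0}^{K+2}\vct e_{s_i},\qquad
 \vct a:=\vct\gamma-\sum_{i=0}^{K+2}\theta_i\vct e_{s_i},\qquad t_0:=\tfrac32 .
\]
We call \(\vct a\) the \emph{apex}. The target
\(\vct y(\tau):=(1+\tau)\vct\gamma\) satisfies
\begin{equation}\label{eq:target}
 \vct y(\tau)-\vct a=\tau\vct e_0+\sum_i(\theta_i-\tau)\vct e_{s_i}.
\end{equation}
Put \(T_{\sigma l}:=1\) for \(l=\nu(\sigma)\) and \(T_{\sigma l}:=-w_{\sigma l}\)
otherwise. Every host row has a number \(\beta_\sigma\) such that
\begin{equation}\label{eq:beta}
 b_\sigma(\tau)=\beta_\sigma\tau+\sum_iT_{\sigma s_i}(\theta_i-\tau)
 \qquad\text{for all }\tau.
\end{equation}
For a control, take \(\beta_\sigma=0\). For any other row, substitute
\(X_{s_i}=\theta_i-\tau\) for all \(i\) and zero for the other nodes. Then
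\(\xi_i=\tau/\theta_i\), so the input becomes a multiple \(\beta_\sigma\tau\) of
\(\tau\). This identity is \eqref{eq:beta}.

Let \(D\geq2\) be the least integer such that all numbers \(w_{\sigma l}\),
\(\beta_\sigma\), \(\omega_\sigma\), and \(b_\sigma(\tau_k)\) lie in
\(D^{-1}\mathbb Z\cap[-D,D]\). Put
\[
 \Gamma:=(2D)^{N+1},\qquad R:=\Gamma^4,\qquad
 R_l:=\begin{cases}1,&\text{if node \(l\) is a control},\\
 R^l,&\text{otherwise}.\end{cases}
\]
The rows of \(A\) are the apex and, for each host row \(\sigma\), the vector
\begin{equation}\label{eq:rows}
 \vct a_\sigma:=\vct a+R\omega_\sigma\vct h_\sigma,\qquad
 \vct h_\sigma:=\beta_\sigma\vct e_0+\sum_{l=1}^NT_{\sigma l}R_l\vct e_l.
\end{equation}
Equations \eqref{eq:target} and \eqref{eq:beta} give
\begin{equation}\label{eq:bias}
 \vct h_\sigma^T(\vct y(\tau)-\vct a)=b_\sigma(\tau).
\end{equation}
Recurrence \eqref{eq:tau} is fractional linear in \(\tau_k\), so each
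\(\tau_k\) has length polynomial in \(K\). Thus \(\log D\) and \(\log R_N\) are
polynomially bounded, and the construction takes polynomial time.

At \(\tau=\tau_k\), induction on \(l\) gives \(X^S_l\in D^{-l}\mathbb Z\) for
every selection \(S\). All bids therefore lie in \(D^{-N-1}\mathbb Z\).
Consequently, every strict inequality in the definitions of a state and a valid
step holds with a \emph{margin} of at least \(\Gamma^{-1}\). The same is true of
a positive gain. We also use
\[
 \omega_\sigma\geq1/D,\qquad 3ND\leq\Gamma,\qquad
 (1+D)^{N-1}\leq\Gamma/(4D^2),\qquad \Gamma\geq4^7 .
\]

\subsection{Simulation by Wolfe's Algorithm}

For a vector \(\vct\mu\geq\vct0\) indexed by the host rows, define
\[
 \vct z:=\vct a+\sum_\sigma\mu_\sigma R_{\nu(\sigma)}^{-2}\vct h_\sigma,\qquad
 X_l:=\sum_{\nu(\sigma)=l}\mu_\sigma,\qquad
 f_\sigma:=\vct h_\sigma^T(\vct y(\tau)-\vct z).
\]
In \(\vct z\), the generator \(\vct a_\sigma\) has weight
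\(\mu_\sigma/(R\omega_\sigma R_{\nu(\sigma)}^2)\), and the apex has the
remaining weight. For a set \(S\) of rows, write
\(C(S):=\{\vct a\}\cup\{\vct a_\sigma:\sigma\in S\}\). A point of the affine hull
of \(C(S)\) is its affine minimizer exactly when \(f_\sigma=0\) for all
\(\sigma\in S\). At that point, the score of every \(\vct a_\sigma\) is
\(R\omega_\sigma f_\sigma\).

\begin{lemma}[Scores and gains]\label{lem:scores}
\leavevmode
\begin{enumerate}
\item[(a)] If \(\vct\mu\) is supported on controls, then
\(f_\sigma=\pi_\sigma(X)-X_{\nu(\sigma)}\) for all \(\sigma\) and \(\tau\).
\item[(b)] Let \(\tau=\tau_k\), and suppose \(f_\sigma\geq0\) whenever
\(\mu_\sigma>0\). Then the apex has positive weight, and
\(|f_\sigma-\pi_\sigma(X)+X_{\nu(\sigma)}|\leq\Gamma^{-5}\) for all \(\sigma\).
\item[(c)] In the setting of (b), let \(S\) be a selection and \(j\leq N+1\).
Suppose that, at nodes before \(j\), the rows of \(S\) have \(f_\sigma=0\) and
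all other rows have \(\mu_\sigma=0\). Then \(|X_l-X_l^S|\leq\Gamma^{-4}\) for
\(l<j\), and \(|\sum_{l<j}w_{\sigma l}(X_l-X^S_l)|\leq\Gamma^{-3}\) for all
\(\sigma\).
\end{enumerate}
\end{lemma}

\begin{proof}
For a row \(\sigma'\) of node \(i\), definition \eqref{eq:rows} gives
\[
 R_i^{-2}\vct h_\sigma^T\vct h_{\sigma'}=T_{\sigma i}
 +R_i^{-2}\Bigl(\beta_\sigma\beta_{\sigma'}
 +\sum_{l<i}T_{\sigma l}T_{\sigma'l}R_l^2\Bigr).
\]
The last term is zero if \(\sigma'\) is a control. Otherwise its absolute value
is at most \(ND^2R^{-2}\). With \eqref{eq:bias}, this proves (a) and the
estimate
\begin{equation}\label{eq:error}
 |f_\sigma-\pi_\sigma(X)+X_{\nu(\sigma)}|
 \leq N^2D^2R^{-2}\norm X_\infty\leq\Gamma^{-6}\norm X_\infty .
\end{equation}

We shall use the fact that \(u_i\leq c+D\sum_{l<i}u_l\) for all \(i\) implies
\(u_i\leq c(1+D)^{i-1}\). Under the hypothesis of (b), estimate
\eqref{eq:error} gives this recurrence for \(u_i=X_i\), with
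\(c=D+\Gamma^{-6}\norm X_\infty\). Hence
\(\norm X_\infty\leq\Gamma/4+\Gamma^{-5}\norm X_\infty\), and so
\(\norm X_\infty\leq\Gamma\). The error bound in (b) follows. The weights
outside the apex sum to at most \(ND\Gamma/R<1\).

For (c), the numbers \(u_i=|X_i-X_i^S|\), \(i<j\), satisfy the same recurrence
with \(c=\Gamma^{-5}\). This gives the first bound, and \(ND\leq\Gamma\) gives
the second.
\end{proof}

\begin{lemma}[Step-for-step simulation]\label{lem:simulation}
Let \(\tau=\tau_k\), let \(S\to S'\) be a valid step of the host, and suppose
that \(C(S)\) is a corral for \(\vct y(\tau)\). Then the major step from
\(C(S)\) ends at \(C(S')\).
\end{lemma}

\begin{proof}
Let \(\rho\) be the entering row and \(j\) its node. We identify the inserted
generator, show that no member of \(C(S')\) is deleted, and then show that all
other active generators are deleted.

\smallskip
\noindent\emph{Insertion.}
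At the corral, Lemma~\ref{lem:scores}(b) and (c), applied to all nodes, show
that \(\omega_\sigma f_\sigma\) differs from the bid of \(\sigma\) by at most
\(D(\Gamma^{-3}+\Gamma^{-4}+\Gamma^{-5})\leq\Gamma^{-2}\). By the margin in
(V1), \(\vct a_\rho\) has a larger score than every other row of \(A\), and this
score is at least \(R/(2\Gamma)\). The apex has score zero. Hence the score of
the origin is
\[
 -(\vct y(\tau)-\vct z)^T\vct a
 \leq\norm{\vct y(\tau)-\vct a}\,\norm{\vct a}\leq2(N+1)<R/(2\Gamma).
\]
Thus \(\vct a_\rho\) is inserted.

\smallskip
\noindent\emph{Survival.}
We maintain the following invariant over the moves of the major step. The
active set is \(C(\mathcal U)\) with
\(S'\subseteq\mathcal U\subseteq S\cup\{\rho\}\), and the current point has
\(f_\rho\geq0\) and \(f_\sigma=0\) for \(\sigma\in\mathcal U\setminus\{\rho\}\).
This holds just after the insertion. Each \(f_\sigma\) is affine in \(\vct z\)
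and, for \(\sigma\in\mathcal U\), vanishes at the affine minimizer. So the
conditions on \(f\) also hold at the end of the next move. Since
\(\vct\mu\geq\vct0\) there, Lemma~\ref{lem:scores}(b) applies, and so does (c)
with \(S\) and \(j\).

At that point the apex has positive weight by (b), and \(\vct a_\rho\) has
positive weight because it is the entering generator. A row of \(S'\) at a node
\(l<j\) has \(\mu_\sigma=X_l\geq X_l^S-\Gamma^{-4}>0\). For a row of \(S'\) at a
node after \(j\), condition (V3) and \(X\geq0\) give
\[
 \mu_\sigma\geq\pi_\sigma(X)-\Gamma^{-5}
 \geq b_\sigma+\sum_{l<j}w_{\sigma l}X_l-\Gamma^{-5}
 \geq\Gamma^{-1}-\Gamma^{-3}-\Gamma^{-5}>0.
\]
No member of \(C(S')\) is deleted, and the invariant persists.

\smallskip
\noindent\emph{Deletion.}
At the final corral \(C(\mathcal U)\), every \(\sigma\in\mathcal U\) has
\(f_\sigma=0\) and \(\mu_\sigma>0\). If \(\mathcal U\) contained a row
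\(\sigma\in S\) of node \(j\), then
\[
 0=f_\rho-f_\sigma\geq\pi_\rho(X^S)-X_j^S-2\Gamma^{-3}-2\Gamma^{-5}>0.
\]
So \(\mathcal U\) is a selection. If \(\mathcal U\neq S'\), let \(\sigma\) be the
row of \(\mathcal U\setminus S'\) with the earliest node \(l\). Then \(l>j\), and
(V4) gives \(X_l^{\mathcal U}=\pi_\sigma(X^{S'})\leq-\Gamma^{-1}\). Applying
Lemma~\ref{lem:scores}(c) to \(\mathcal U\) and all nodes yields
\(\mu_\sigma=X_l<0\), a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realization}]
\emph{Cold start.}
The constant term \(b_\sigma(\tau)\) is the input at \(X=0\), where all
\(\xi_i=1\). It is strictly decreasing in \(\tau\) for controls, triggers, and
program rows. By \eqref{eq:bias}, \(\vct h_\sigma^T\vct\gamma<0\). Also
\(0<\vct\gamma^T\vct a<K+6\) and \(\norm{\vct\gamma}^2=K+4\). Hence the apex is
the unique generator maximizing \(\vct\gamma^T\vct v\), and \(t_0=3/2\) is
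admissible.

For \(0\leq\tau\leq1/2\), the apex is also the unique nearest generator. Indeed,
\[
 \norm{\vct a_\sigma-\vct a}\geq R/D>2\sqrt{N+1}\geq2\norm{\vct y(\tau)-\vct a},
\]
and a comparison of coordinates gives
\(\norm{\vct y(\tau)}>\norm{\vct y(\tau)-\vct a}\). Under either starting rule,
a cold call for such a target begins at \(C(\emptyset)\).

\smallskip
\noindent\emph{Outer iteration.}
Let \(\tau\geq0\) and \(S\subseteq S(\tau)\). By Lemma~\ref{lem:scores}(a), the
affine minimizer of \(C(S)\) has \(\mu_{s_i}=\theta_i-\tau\in(0,1]\) for
\(s_i\in S\). Each of the corresponding weights is at most \(D/R\), so \(C(S)\)
is a corral. For \(S=S(\tau)\), the point and its residual are
\[
 \vct z=\vct a+\sum_i(\theta_i-\tau)_+\vct e_{s_i},\qquad
 \vct d=\tau\vct e_0-\sum_i(\tau-\theta_i)_+\vct e_{s_i},
\]
where \((\cdot)_+\) is the positive part. No row of \(A\) has positive score, by
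Lemmas~\ref{lem:host} and~\ref{lem:scores}(a). The origin has score
\(-\vct d^T\vct z=-\vct d^T\vct a\leq-\tau\). Thus \(\vct z\) is the projection.

The outer iteration does not stop when \(\tau>0\), and substituting \(\vct d\)
into \eqref{eq:newton} gives \eqref{eq:tau}. Therefore \(t_k=1+\tau_k\), and the
method stops at \(t_{K+3}=1\), the endpoint of the ray. Points of the ray with
\(t\leq1\) are their own projections. This proves (1).

\smallskip
\noindent\emph{Inner work.}
Because \(S(\tau_{k-1})\subseteq S(\tau_k)\), the set \(C(S(\tau_{k-1}))\) is a
corral for \(\vct y(\tau_k)\), so repair deletes nothing from it. By
Lemma~\ref{lem:simulation}, both calls follow the runs in Lemma~\ref{lem:host}
and end at \(C_k=C(S(\tau_k))\). This proves (2) and (3).

\smallskip
\noindent\emph{Nonsingularity.}
With one row per node, coordinates \(1,\ldots,N\) of the vectors
\(\vct h_\sigma\) form a nonsingular triangular matrix. A combination of these
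vectors that vanishes at all noncontrol nodes uses only control rows, so its
coordinate 0 is zero. Hence \(\vct a\) is not in their span, which proves (4).
\end{proof}

Li et al.\ also let a warm call test a candidate set before the other
generators. This set contains the repaired corral and possibly generators that
had score zero at earlier projections. In our instances all such generators
belong to \(C_{k-1}\), by Lemma~\ref{lem:host} and the negative score of the
origin. They stay active throughout the warm call. Candidate-first testing
therefore changes none of these runs.

\section{Bounds on Reuse Decisions}\label{sec:bounds}

All statements in this section use the model of Section~\ref{sec:setting}. For
\(K=1\), Theorem~\ref{thm:realization} gives five outer iterations and, for
every \(B\geq2\),
\begin{equation}\label{eq:totals}
 \WP=15+\ell(\Pi_1^{\rm c}),\qquad
 5+\ell(\Pi_1^{\rm w})\leq\WCR\leq14+\ell(\Pi_1^{\rm w}).
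\end{equation}

\subsection{Size of the Gain or Loss}

\begin{theorem}[Separation in both directions]\label{thm:separation}
Let \(n\geq8\) and \(m\geq2n\). There are two instances with \(n\) variables, at
most \(m\) rows, and five outer iterations such that
\[
 \WP=15,\quad\WCR\geq\Bigl(\frac m{2n}\Bigr)^{n-7}
 \qquad\text{and}\qquad
 \WCR\leq14,\quad\WP\geq\Bigl(\frac m{2n}\Bigr)^{n-7},
\]
respectively. In both, each repaired corral is contained in the next terminal
corral and lacks at most one of its generators.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:counter} with \(n-7\) nodes and
\(M:=\lfloor(m-7)/(2n-14)\rfloor\geq1\). Then \(M+1\geq m/(2n)\). Apply
Theorem~\ref{thm:realization} with \(K=1\), this program at one site, and the
empty program at the other. Equation \eqref{eq:totals} gives the counts.
\end{proof}

A call visits at most \(\sum_{j\leq n+1}\binom{m+1}{j}\) corrals, which is
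\(O(m^{n+1})\) for fixed \(n\). For a single projection, the exponent in
Theorem~\ref{thm:separation} is thus optimal up to an additive constant.

\subsection{Complexity of Prediction}

Let \textsc{Repair} be the problem of deciding, from an instance, whether
\(\WCR<\WP\). Put \(W:=1+\min\{\WP,\WCR\}\). Call an instance \emph{lopsided} if
\(A\) is square and nonsingular, there are five outer iterations, and the
larger of \(\WP,\WCR\) is at least \(2^{n/11}\) times the smaller.

Deciding the truth of a formula is PSPACE-complete \citep{StockmeyerMeyer1973}.
We use the hypotheses of \citet{ImpagliazzoPaturi2001} in the following forms,
for deterministic algorithms on formulas \(\varphi\) with \(r\) variables. ETH
asserts that, for some \(\delta>0\), 3-SAT cannot be solved in time
\(2^{\delta r}\poly(|\varphi|)\). SETH implies that, for every
\(\varepsilon>0\), CNF-SAT cannot be solved in time
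\(2^{(1-\varepsilon)r}\poly(|\varphi|)\).

\begin{theorem}[Prediction from the complete input]\label{thm:prediction}
Fix any reuse limit \(B\geq2\).
\begin{enumerate}
\item \textsc{Repair} is PSPACE-complete, and it is PSPACE-hard on lopsided
instances.
\item \textsc{Repair} can be decided in time \(W\poly(\mathcal L)\). Under SETH,
no deterministic algorithm decides it in time
\(W^{1-\varepsilon}\poly(\mathcal L)\) for a fixed \(\varepsilon\in(0,1)\), even
on lopsided instances.
\item Under ETH, for every deterministic polynomial-time algorithm that chooses
between P-LPN and CR-P-LPN, there are a constant \(c\) and instances with
\(m=n\) arbitrarily large on which the chosen method takes at least
\(2^{n/11}\) major steps and the other takes at most \(n^c\).
\end{enumerate}
\end{theorem}

\begin{proof}
Run both methods in lockstep until one finishes. By
Appendix~\ref{app:encoding}, this decides \textsc{Repair} in polynomial space
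and in time \(W\poly(\mathcal L)\).

For the lower bounds, let \(\Psi_u\) be the true formula with \(u\) universal
variables and no clauses. Given a formula \(\Phi\) with \(r\) variables and
\(p\) clauses, choose \(u\geq21r+13p+70\). Apply Lemma~\ref{lem:formula} and
Theorem~\ref{thm:realization} with \(K=1\) to the chains
\[
 \Pi_1^{\rm c}:\ (\Phi,\mathrm{true},\Psi_u),\qquad
 \Pi_1^{\rm w}:\ (\Phi,\mathrm{false},\Psi_u).
\]
The instance has \(m=n=10(r+u)+2p+15\). Both calls at iteration 1 evaluate
\(\Phi\), and exactly one of them continues with \(\Psi_u\). By
\eqref{eq:totals},
\begin{equation}\label{eq:gap}
\begin{aligned}
 \Phi\text{ true}&\ \Longrightarrow\ \WCR\leq(p+20)2^r\ \text{ and }\ \WP\geq2^u,\\
 \Phi\text{ false}&\ \Longrightarrow\ \WP\leq(p+20)2^r\ \text{ and }\ \WCR\geq2^u.
\end{aligned}
\end{equation}
Since \(p+20\leq2^{p+5}\), the ratio of the two bounds is at least
\(2^{u-r-p-5}\geq2^{n/11}\). The instance is therefore lopsided, and it is a
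yes-instance exactly when \(\Phi\) is true.

Taking \(u=21r+13p+70\) proves (1). With the same \(u\) and only existential
quantifiers, an algorithm as in (2) would solve CNF-SAT in time
\(2^{(1-\varepsilon)r}\poly(|\varphi|)\). This proves (2).

For (3), let the construction and the selector together take time
\(O((|\Phi|+u)^{c_0})\). Take \(\delta\) from ETH and a positive integer
\(c_1\geq c_0/\delta\). Apply the construction to 3-SAT formulas with
\[
 u:=2^{\lceil r/c_1\rceil}+21r+13p+70.
\]
The total time is \(2^{\delta r}\poly(|\varphi|)\). If the selector chose the
faster method for all but finitely many formulas, \eqref{eq:gap} would
contradict ETH. So it chooses the slower method for arbitrarily large \(n\).
That method takes at least \(2^u\geq2^{n/11}\) steps. The other takes at most
\((p+20)2^r\leq n\,u^{c_1}\leq n^{c_1+1}\).
\end{proof}

Postponing the decision until the first repair does not help, since only one
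major step precedes that repair in these instances. The reduction also has a
consequence for Wolfe's algorithm alone.

\begin{corollary}[Estimating the length of one call]\label{cor:count}
It is PSPACE-hard to estimate, within a factor of \(2^{n/23}\), the number of
major steps of a cold Wolfe call on a rational \(n\)-simplex with a rational
target.
\end{corollary}

\begin{proof}
In the reduction for Theorem~\ref{thm:prediction}(1), \(\cold_1\geq2^u\) if
\(\Phi\) is true and \(\cold_1\leq(p+20)2^r\) otherwise. The ratio of these
bounds is at least \(2^{n/11}\), which exceeds the square of \(2^{n/23}\).
\end{proof}

\subsection{Strategies Based on Geometry and History}

An \emph{observing strategy} has both calls available at every iteration
\(k\geq1\). It repeatedly advances a call of its choice by one major step, until
one of the calls has reached the projection. It may use randomness and
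unlimited computation. It knows \(m,n,\vct\gamma,t_0\), and the projection of
every point of the objective ray. At each corral visited so far, including the
two current starting corrals, it sees the active generators, their weights, and
the scores of all \(m+1\) generators. It has no other access to \(A\). The
strategy is \emph{committed} if it advances only one of the calls in each
iteration.

\begin{lemma}[Hidden links]\label{lem:hidden}
Suppose two instances are built by Lemma~\ref{lem:formula} and
Theorem~\ref{thm:realization} from chains that differ only in their links. An
observing strategy with fixed random choices sees and does the same on both, as
long as no call has completed a formula that is followed by a differing link.
\end{lemma}

\begin{proof}
Changing the link after \(\Phi_j\) moves a weight 2, in each row of
\(\Phi_{j+1}\), from one top-level output of \(\Phi_j\) to the other. It does
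not change \(D\) or \(R\). The matrix \(A\) therefore changes only in the rows
of \(\Phi_{j+1}\), and only in the coordinates of these two outputs.

The only generators with nonzero entries in those coordinates are the two
outputs and the rows of \(\Phi_{j+1}\). None of them is active before a call
makes the last step of \(\Phi_j\). Until then, the target, the current point,
and the residual vanish in both coordinates. Hence all active generators,
weights, and scores agree. The projections of the ray agree by
Theorem~\ref{thm:realization}(1).
\end{proof}

\begin{theorem}[Optimal guarantees for observing strategies]\label{thm:observing}
\leavevmode
\begin{enumerate}
\item For every committed observing strategy and all \(K,u\geq1\), there is an
instance with \(m=n=10u+3K+12\) such that
\[
 \warm_k=2<\cold_k\quad(1\leq k<K),\qquad \min\{\cold_K,\warm_K\}\leq K+3,
\]
and the strategy spends at least \(2^{u-1}\) expected major steps on iteration
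\(K\).
\item Let \(\ac,\aw\geq1\). If \(1/\ac+1/\aw\leq1\), a deterministic observing
strategy spends at most
\begin{equation}\label{eq:guarantee}
 \min\{\ac\cold_k,\ \aw\warm_k\}
\end{equation}
major steps on every iteration \(k\geq1\) of every instance. If
\(1/\ac+1/\aw>1\), no observing strategy has this guarantee, even in expectation
and with an additive term \(\poly(\mathcal L)\).
\end{enumerate}
In particular, the best factor that an observing strategy can guarantee
relative to the better start is exactly two.
\end{theorem}

\begin{proof}
(1) Use empty programs for \(k<K\). At iteration \(K\), place the chain
\((\Psi_0,\mathrm{true},\Psi_u)\) at one site and
\((\Psi_0,\mathrm{false},\Psi_u)\) at the other. The first program has length
greater than \(2^u\), and the second has length 1. The two placements give
instances that differ only in their links. By Lemma~\ref{lem:hidden}, the
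strategy's choice at iteration \(K\) has the same distribution on both. On one
of them it chooses the long call with probability at least \(1/2\).

\smallskip
\noindent(2) \emph{Upper bound.}
Give the \(i\)th cold step the time \(\ac i\) and the \(j\)th warm step the time
\(\aw j\). Perform the steps in order of time. The first call to finish does so
at the time \(\Theta\) given by \eqref{eq:guarantee}. At most
\(\Theta/\ac+\Theta/\aw\leq\Theta\) steps have then been performed.

\smallskip
\noindent\emph{Lower bound.}
Suppose a strategy satisfies \eqref{eq:guarantee} in expectation, with an
additive polynomial. Fix positive integers \(J_1,J_2\), and put \(J:=J_1+J_2\)
and \(K:=1\). Let \(I\) be the instance in which both chains consist of \(J\)
copies of \(\Psi_u\) joined by true links. Each copy takes the same number
\(\ell\geq2^u\) of steps. For \(i\leq J_1\), obtain \(I_i^{\rm c}\) from \(I\) by
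making the link after cold copy \(i\) false. Define \(I_j^{\rm w}\) for
\(j\leq J_2\) in the same way.

For \(i\leq J_1\) and \(j\leq J_2\), the strategy cannot finish iteration 1 of
\(I\) without completing cold copy \(i\) or warm copy \(j\). Let \(P_{ij}\) be
the probability that warm copy \(j\) is the first of the two to be completed.

By Lemma~\ref{lem:hidden}, the strategy acts on \(I_i^{\rm c}\) as on \(I\) until
it completes cold copy \(i\). If it does complete that copy, it has spent
\(i\ell\) steps on cold copies and \(\ell\) steps on each warm copy completed
earlier. Otherwise it finishes the warm call and spends at least
\(J\ell\geq(i+J_2)\ell\) steps. On \(I_i^{\rm c}\) we have \(\cold_1=3+i\ell\),
so the guarantee implies
\[
 \ell\Bigl(i+\sum_{j\leq J_2}P_{ij}\Bigr)\leq\ac(3+i\ell)+\poly(\mathcal L).
\]
For fixed \(J\), the length \(\mathcal L\) is polynomial in \(u\). Divide by
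\(\ell\), and argue in the same way on \(I_j^{\rm w}\). As \(u\to\infty\),
\[
 \sum_{j\leq J_2}P_{ij}\leq(\ac-1)i+o(1),\qquad
 \sum_{i\leq J_1}(1-P_{ij})\leq(\aw-1)j+o(1).
\]
Summing the first inequality over \(i\leq J_1\) and the second over
\(j\leq J_2\) cancels the probabilities. In the limit,
\[
 2J_1J_2\leq(\ac-1)J_1(J_1+1)+(\aw-1)J_2(J_2+1).
\]
Let \(J_1,J_2\to\infty\) with \(J_1/J_2\to x\). Then
\(2x\leq(\ac-1)x^2+(\aw-1)\) for every \(x>0\). This forces \(\ac>1\), and
\(x=1/(\ac-1)\) gives \((\ac-1)(\aw-1)\geq1\). The last inequality is equivalent
to \(1/\ac+1/\aw\leq1\).
\end{proof}

\section{Discussion and Solver Management}\label{sec:discussion}

Expensive scans and persistent corrals may indicate a gain on typical data, but
Theorem~\ref{thm:separation} shows that they cannot guarantee one. By
Theorem~\ref{thm:observing}(1), neither can a long record of successful
repairs.

A natural safeguard is to abandon a warm call after a number of steps
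polynomial in \(m\) and \(n\), and then to restart cold. This is an observing
strategy with \(\ac=1\) and an additive polynomial. By
Theorem~\ref{thm:observing}(2), it has no finite guarantee \(\aw\) relative to
the warm call. Interleaving protects against both errors. For example, giving
one step in ten to the cold call yields \(\aw=10/9\) and \(\ac=10\), at the cost
of storing a second corral.

\subsection*{Limitations}

The results are worst-case statements in exact arithmetic. The constructed rows
have polynomial encoding length but very different norms, and a floating-point
code need not follow the runs analyzed here. The bounds therefore do not
conflict with the speedups measured by Li et al., and they do not exclude
useful predictors for particular workloads.

The analysis covers the linear-optimization insertion rule and the two
cold-start rules of Section~\ref{sec:setting}. The optimality of the factor two
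is proved only for observing strategies. For predictors that read all of \(A\),
the running-time lower bounds depend on complexity assumptions. Transfer of
corrals across objectives is not analyzed.

\section{Conclusion}\label{sec:conclusion}

In the exact-arithmetic model studied here, the projection geometry of
row-polar LP-Newton does not determine the benefit of corral repair. The cold
and warm calls can execute independent programs while all targets and
projections stay fixed. Deciding which method takes fewer major steps is
PSPACE-complete, and under SETH running both methods is essentially the fastest
way to find out. Among observing strategies, time-sharing gives the optimal
guarantees. It remains open whether prediction becomes tractable when the
entries of \(A\) come from a fixed finite set.

\appendix
\section{Encoding Length of the Iterates}\label{app:encoding}

We verify that both methods use numbers of length \(\poly(\mathcal L)\) on every
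instance. Let \(\vct v\) belong to the terminal corral of iteration \(k\), and
let \(P\) be the orthogonal projector onto the complement of the direction
space of that corral's affine hull. By Cramer's rule, \(P\) has length
\(\poly(\mathcal L)\). We have
\[
 \vct d_k=P(t_k\vct\gamma-\vct v),\qquad
 t_{k+1}=\frac{\vct d_k^T\vct v}{\vct d_k^T\vct\gamma}.
\]
Thus \(t_{k+1}\) is a ratio of affine functions of \(t_k\) whose coefficients
have length \(\poly(\mathcal L)\). Each update adds at most a polynomial to the
length of \(t_k\). There are \(O(n^2\mathcal L)\) updates, so all targets have
polynomial length. The same then holds for the weights of every affine
minimizer and for all scores at corrals.

Consider a move from weights \(\vct\lambda\) toward affine-minimizer weights
\(\bar{\vct\lambda}\) that stops when weight \(i\) reaches zero. It ends at
\[
 \frac{\lambda_i\bar{\vct\lambda}-\bar\lambda_i\vct\lambda}
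 {\lambda_i-\bar\lambda_i}.
\]
The numerator and denominator are affine in \(\vct\lambda\). Over a common
denominator, the length of the weights therefore grows by at most a polynomial
per move. A major step or a repair makes at most \(n+1\) moves and ends at an
affine minimizer. Each thus takes \(\poly(\mathcal L)\) bit operations, and a
complete run needs polynomial space.

\begin{thebibliography}{99}

\bibitem[Adler et~al.(2014)]{AdlerEtAl2014}
I.~Adler, C.~Papadimitriou, and A.~Rubinstein.
On simplex pivoting rules and complexity theory.
In \emph{Integer Programming and Combinatorial Optimization}, pages 13--24, 2014.

\bibitem[Amenta and Ziegler(1999)]{AmentaZiegler1999}
N.~Amenta and G.~M. Ziegler.
Deformed products and maximal shadows of polytopes.
\emph{Contemporary Mathematics}, 223:57--90, 1999.

\bibitem[De~Loera et~al.(2020)]{DeLoeraEtAl2020}
J.~A. De~Loera, J.~Haddock, and L.~Rademacher.
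The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial
algorithm is exponential.
\emph{SIAM Journal on Computing}, 49(1):138--169, 2020.

\bibitem[Disser and Mosis(2026)]{DisserMosis2026}
Y.~Disser and N.~Mosis.
Wolfe's minimum-norm-point method generalizes the simplex method.
arXiv:2611.12680, 2026.

\bibitem[Disser and Skutella(2018)]{DisserSkutella2018}
Y.~Disser and M.~Skutella.
The simplex algorithm is NP-mighty.
\emph{ACM Transactions on Algorithms}, 15(1), 2018.

\bibitem[Fearnley and Savani(2015)]{FearnleySavani2015}
J.~Fearnley and R.~Savani.
The complexity of the simplex method.
In \emph{ACM Symposium on Theory of Computing}, pages 201--208, 2015.

\bibitem[Fujishige et~al.(2009)]{FujishigeEtAl2009}
S.~Fujishige, T.~Hayashi, K.~Yamashita, and U.~Zimmermann.
Zonotopes and the LP-Newton method.
\emph{Optimization and Engineering}, 10:193--205, 2009.

\bibitem[Gomes and Selman(2001)]{GomesSelman2001}
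C.~P. Gomes and B.~Selman.
Algorithm portfolios.
\emph{Artificial Intelligence}, 126:43--62, 2001.

\bibitem[Impagliazzo and Paturi(2001)]{ImpagliazzoPaturi2001}
R.~Impagliazzo and R.~Paturi.
On the complexity of \(k\)-SAT.
\emph{Journal of Computer and System Sciences}, 62(2):367--375, 2001.

\bibitem[Klee and Minty(1972)]{KleeMinty1972}
V.~Klee and G.~J. Minty.
How good is the simplex algorithm?
In \emph{Inequalities III}, pages 159--175. Academic Press, 1972.

\bibitem[Levin(1973)]{Levin1973}
L.~A. Levin.
Universal sequential search problems.
\emph{Problems of Information Transmission}, 9(3):265--266, 1973.

\bibitem[Li et~al.(2026)]{LiEtAl2026}
Y.~Li, Y.~Matsuno, and J.~Shi.
Row-polar LP-Newton for linear programming with corral repair.
arXiv:2609.13755, 2026.

\bibitem[Mahdian et~al.(2012)]{MahdianEtAl2012}
M.~Mahdian, H.~Nazerzadeh, and A.~Saberi.
Online optimization with uncertain information.
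\emph{ACM Transactions on Algorithms}, 8(1), 2012.

\bibitem[Parker et~al.(2026)]{ParkerEtAl2026}
F.~Parker, D.~A. Ripsman, E.~Springer, and K.~Ghobadi.
Learning warm starts for the simplex method from measured solver cost.
arXiv:2610.20892, 2026.

\bibitem[Stockmeyer and Meyer(1973)]{StockmeyerMeyer1973}
L.~J. Stockmeyer and A.~R. Meyer.
Word problems requiring exponential time.
In \emph{ACM Symposium on Theory of Computing}, pages 1--9, 1973.

\bibitem[Wolfe(1976)]{Wolfe1976}
P.~Wolfe.
Finding the nearest point in a polytope.
\emph{Mathematical Programming}, 11:128--149, 1976.

\end{thebibliography}

\end{document}
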